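# Lagrange multipliers and a penalty scheme for non-convex problems in $BV(\Omega)$ with variable bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-convex problems with total variation regularization and bounded measurable upper and lower bounds. For $1\le p\le 2$, we characterize the bounds for which Lagrange multipliers in $L^p(\Omega)$ exist for every objective. The same condition is necessary and sufficient for strong $L^p$-convergence of the multipliers in the penalty scheme of Natemeyer and Wachsmuth, under a coupling of the parameters that we show to be sharp for $p=2$. Without this condition, the multipliers still converge strongly in $L^1(\Omega)$ whenever the limit of the iterates has an integrable multiplier. We evaluate the condition for piecewise constant, rough, and smooth bounds.

**Keywords.** Total variation, variable bounds, constraint qualification, Lagrange multipliers, penalty method.

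## 1 Introduction

On a bounded open set $\Omega\subset\mathbb R^n$ with Lipschitz boundary, we study the problem

$$\min_{u\in U_{ad}\cap BV(\Omega)} f(u)+|u|_{BV},\qquad U_{ad}=\{u\in L^2(\Omega):\ u_a\le u\le u_b\text{ a.e.}\}. \tag{1.1}$$

Here $|u|_{BV}$ is the total variation of $u$ in $\Omega$, the functional $f:L^2(\Omega)\to\mathbb R$ is smooth but need not be convex, and $u_a,u_b\in L^\infty(\Omega)$.

Natemeyer and Wachsmuth [14] treated constant bounds. They smooth the total variation with a parameter $\epsilon$ and penalize the constraints with a parameter $\rho$. They prove that limits of the iterates, together with weak limits of the approximate multipliers, satisfy an optimality system [14, Theorem 3.16]. From this approach they obtain multipliers in $L^2(\Omega)$ at every local solution [14, Theorem 4.3]. They leave open which non-constant bounds admit such results, and they ask for necessary and sufficient conditions for boundedness of the approximate multipliers [14, Section 5.4].

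We answer both questions. Let $P$ be the pointwise projection onto $U_{ad}$, and let $1\le p\le2$. The following condition involves only $\Omega$ and the bounds.

> **$(Q_p)$** For every $0\le G\in L^2(\Omega)$ there is $0\le H\in L^p(\Omega)$ such that each $v\in BV(\Omega)\cap L^\infty(\Omega)$ admits $w\in U_{ad}\cap BV(\Omega)$ with
> $$|w|_{BV}+\int_\Omega G|w-v|\,dx\le |v|_{BV}+\int_\Omega H|v-Pv|\,dx .$$

It says that feasibility can be restored at a cost controlled by the constraint violation. Our results fall into three groups.

**(A)** Condition $(Q_p)$ holds if and only if all local solutions of (1.1), for all $f$, have multipliers in $L^p(\Omega)$. It is also equivalent to weak compactness in $L^p(\Omega)$ of the approximate multipliers along convergent iterates when $\epsilon\rho^3$ is bounded, and to their strong convergence when $\epsilon\rho^3\to0$. This is the main result, Theorem 4.1. For $p=2$ neither coupling can be weakened (Proposition 5.7).

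**(B)** For arbitrary bounds and $\epsilon\rho^3\to0$, limits of the iterates are stationary. If such a limit has any integrable multiplier, the approximate multipliers converge strongly in $L^1(\Omega)$. Their limit is the unique multiplier that is smallest in all Lebesgue norms simultaneously (Theorems 3.7 and 3.9).

**(C)** Condition $(Q_1)$ holds for all bounds in $BV(\Omega)$ with finitely many values, and $(Q_2)$ can hold for bounds of infinite variation. For smooth Morse bounds, $(Q_p)$ holds exactly when $p<n$ and the normal derivatives have the right sign (Theorem 5.6). Thus the $L^2$-result of [14] fails for every such bound in the plane.

The two theorems of [14] are contained in our results, with no coupling of the parameters; see the remark after Proposition 5.4. Even for constant bounds, we add strong convergence of the multipliers and identify their limit.

Optimality conditions in $BV(\Omega)$ with an abstract normal cone go back to [10]. Smoothing in $H^1(\Omega)$ is used for control problems in [9, 13]. Duality for the total variation with irregular obstacles, in terms of measures, is developed in [15]. Sufficient conditions for regular multipliers in obstacle problems are classical [7], and Gigli and Mosconi [12] derive Lewy–Stampacchia estimates from submodularity. For sets of least perimeter, penalization of an obstacle by integrable weights is studied in [4]. Our sufficient condition in Proposition 5.1 follows these ideas.

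The general results use two tools from the theory of monotone operators. For a fixed monotone equation in Hilbert space, Brezis, Crandall and Pazy [6] showed that solvability is equivalent to boundedness of the Yosida approximations. The $L^1$-estimates and convex integral estimates below follow the method of Brezis and Strauss [8] and Bénilan and Crandall [5]; see [2] for the total variation. In the present scheme the operator varies with $\epsilon$, and the right-hand side depends on the iterate in a non-monotone way. We control the first effect by an error estimate for the multipliers and the second by comparison.

Section 2 fixes the setting. Section 3 analyzes the scheme for arbitrary bounds. The characterization is proved in Section 4, and Section 5 contains the examples.

## 2 Preliminaries and background

**Notation.** Function spaces and integrals refer to $\Omega$ unless indicated otherwise, and $\|\cdot\|_p$ is the norm of $L^p$. We set $X:=BV\cap L^\infty$, and $|v|_{BV}=\infty$ for $v\notin BV$. We write $\vee,\wedge$ for maximum and minimum, and $s_\pm:=\max(\pm s,0)$. Functions in $C^m(\bar\Omega)$ are restrictions of functions in $C^m(\mathbb R^n)$.

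The following facts can be found in [1, Chapter 3].

**Proposition 2.1.**

1. $BV$ embeds compactly into $L^1$, and $|\cdot|_{BV}$ is lower semicontinuous on $L^1$.
2. Every $u\in BV$ is the $L^1$-limit of functions $u_j\in C^\infty(\Omega)\cap W^{1,1}$ with $\|\nabla u_j\|_1\to|u|_{BV}$.
3. $|u|_{BV}=\int_{\mathbb R}\operatorname{Per}(\{u>t\};\Omega)\,dt$. In particular, truncation at constant levels does not increase $|\cdot|_{BV}$.

We also need a quantitative approximation, for which we use the mollifier of Ern and Guermond [11].

**Lemma 2.2.** There are $c,\delta_0>0$, depending only on $\Omega$, with the following property. For $w\in X$ and $0<\delta\le\delta_0$ there is $w_\delta\in C^\infty(\bar\Omega)$ such that $w_\delta(x)$ is a weighted average of $w$ over $\Omega\cap B_{c\delta}(x)$, and

$$\|\nabla w_\delta\|_\infty\le \frac c\delta\|w\|_\infty,\qquad \|\nabla w_\delta\|_1\le(1+c\delta)|w|_{BV},\qquad \|w_\delta-w\|_1\le c\delta|w|_{BV}.$$

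*Proof.* By [11, Lemma 2.1], applied to the finitely many components of $\Omega$, there are $V\in C_c^\infty(\mathbb R^n)^n$ and $r>0$ such that $\Phi_\delta:=\mathrm{id}+\delta V$ satisfies $B_{r\delta}(\Phi_\delta(x))\subset\Omega$ for all $x\in\Omega$ and all small $\delta>0$. For small $\delta$, the map $\Phi_\delta$ is a diffeomorphism with $D\Phi_\delta=I+O(\delta)$.

Let $\eta$ be a standard even mollifier and put $w_\delta:=(\eta_{r\delta}*w)\circ\Phi_\delta$. The averaging property and the first estimate are immediate. The second estimate follows by a change of variables from

$$\nabla w_\delta=D\Phi_\delta^{\top}\,(\eta_{r\delta}*\nabla w)\circ\Phi_\delta .$$

For smooth $w$ we have

$$|w_\delta(x)-w(x)|\le C\int_{B_1}\eta(y)\int_0^\delta|\nabla w(\Phi_s(x)+rsy)|\,ds\,dy .$$

Integration in $x$ gives the third estimate. It extends to general $w$ by Proposition 2.1(2), since $w\mapsto w_\delta$ is continuous in $L^1$. ∎

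### 2.1 Standing assumption

**Assumption A.**

- (A1) $f:L^2\to\mathbb R$ is of class $C^1$.
- (A2) $u_a,u_b\in L^\infty$, and there is some $w^0\in U_{ad}\cap BV$.

This is assumed throughout. The bounds may touch and need not belong to $BV$. We put $M:=\|u_a\|_\infty\vee\|u_b\|_\infty$. The projection $Pv=(v\vee u_a)\wedge u_b$ satisfies

$$(v-Pv)(w-Pv)\le0\quad\text{a.e., for all }w\in U_{ad}. \tag{2.1}$$

The next argument is that of [14, Lemma 3.9].

**Lemma 2.3.** If $|v_k|_{BV}$ is bounded and $\|v_k-Pv_k\|_2\to0$, then a subsequence of $(v_k)$ converges in $L^2$ to an element of $U_{ad}\cap BV$.

*Proof.* The sequence is bounded in $BV$, so a subsequence converges in $L^1$ to some $v\in BV$. Along it, $Pv_k\to v$ in $L^1$. Since $|Pv_k|\le M$, this convergence holds in $L^2$ as well. ∎

### 2.2 Necessary optimality conditions

Let $g\in L^2$. We call $u\in U_{ad}\cap BV$ *stationary for $g$* if

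$$|w|_{BV}\ge|u|_{BV}+\int g(w-u)\qquad\forall w\in U_{ad}\cap BV .$$

It is *stationary for* (1.1) if this holds with $g=-\nabla f(u)$. Local solutions of (1.1), in the norm of $BV\cap L^2$, are stationary, as comparison with $u+t(w-u)$ shows.

For $q\in L^2$, let $S(q)$ be the unique solution of (1.1) with $f=\frac12\|\cdot-q\|_2^2$. By convexity,

$$u\text{ is stationary for }g\iff u=S(u+g). \tag{2.2}$$

For $u\in X$ and $\pi\in L^1$ we write $\pi\in\partial|\cdot|_{BV}(u)$ if

$$|v|_{BV}\ge|u|_{BV}+\int\pi(v-u)\qquad\forall v\in X. \tag{2.3}$$

The optimality system of interest is

$$\begin{gathered}u\in U_{ad}\cap BV,\qquad -\nabla f(u)+\lambda^a-\lambda^b\in\partial|\cdot|_{BV}(u),\\ \lambda^a,\lambda^b\ge0,\qquad \lambda^a(u-u_a)=\lambda^b(u_b-u)=0\ \text{ a.e.}\end{gathered} \tag{2.4}$$

For $\lambda^a,\lambda^b\in L^2$ this is the system of [14, Theorem 3.16]. Indeed, if $\pi\in L^2$, then (2.3) extends to $v\in BV\cap L^2$ by truncation. Homogeneity gives $\int\pi v\le|v|_{BV}$, with equality at $v=u$. Hahn–Banach extensions of $\nabla v\mapsto\int\pi v$ then yield $\mu^*\in L^\infty(\Omega)^n$ and $\lambda^*\in\partial\|\cdot\|_{\mathcal M(\Omega)}(\nabla u)$ with $-\operatorname{div}\mu^*=-\operatorname{div}\lambda^*=\pi$.

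It is convenient to merge the two multipliers. We call $\lambda\in L^1$ a *multiplier for $(u,g)$* if $u\in U_{ad}\cap BV$ and

$$g-\lambda\in\partial|\cdot|_{BV}(u),\qquad \int\lambda(w-u)\le0\quad\forall w\in U_{ad}. \tag{2.5}$$

Choose $w=u_b$ on $\{\lambda>0\}$ and $w=u_a$ elsewhere. This shows that the second condition is equivalent to $\lambda_+(u_b-u)=\lambda_-(u-u_a)=0$, and hence to

$$\lambda(w-u)\le0\quad\text{a.e., for all }w\in U_{ad}. \tag{2.6}$$

For $g=-\nabla f(u)$, a multiplier $\lambda$ gives the solution $(\lambda^a,\lambda^b)=(\lambda_-,\lambda_+)$ of (2.4). Conversely, a solution of (2.4) gives the multiplier $\lambda^b-\lambda^a$.

## 3 Regularization scheme

We use the scheme of [14] without modification. Let $\psi_\epsilon(t):=\sqrt{\epsilon+|t|^2}+\epsilon|t|^2$ and

$${\max}_\rho(s):=\begin{cases}s_+&|s|\ge\frac1{2\rho},\\ \frac\rho2\big(s+\frac1{2\rho}\big)^2&|s|\le\frac1{2\rho},\end{cases}\qquad M_\rho(s):=\int_{-\infty}^s{\max}_\rho(t)\,dt .$$

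The iterates are critical points in $H^1$ of

$$j_{\epsilon,\rho}(u):=f(u)+\int\psi_\epsilon(\nabla u)+\frac1\rho\int\Big(M_\rho(\rho(u_a-u))+M_\rho(\rho(u-u_b))\Big).$$

**Algorithm 3.1.** Take parameters $0<\epsilon_k\le1\le\rho_k$ with $\epsilon_k\to0$ and $\rho_k\to\infty$. For each $k$, let $u_k\in H^1$ be any solution of

$$\int\psi'_{\epsilon_k}(\nabla u_k)\cdot\nabla v+\int\big(\nabla f(u_k)-\lambda_k^a+\lambda_k^b\big)v=0\qquad\forall v\in H^1, \tag{3.1}$$

where $\lambda_k^a:={\max}_{\rho_k}(\rho_k(u_a-u_k))$ and $\lambda_k^b:={\max}_{\rho_k}(\rho_k(u_k-u_b))$.

If $f$ is bounded from below, solutions exist by the direct method and the compact embedding $H^1\subset L^2$. A subsequence of iterates is again a sequence of iterates, so statements about convergent sequences apply to all limit points.

We relate the iterates to convex problems. Put $T_0:=|\cdot|_{BV}$. For $\epsilon>0$, put $T_\epsilon(v):=\int\psi_\epsilon(\nabla v)$ on $H^1$ and $T_\epsilon:=\infty$ elsewhere. These functionals are convex and lower semicontinuous on $L^2$, and $T_\epsilon\ge T_0$. For $q\in L^2$ and $\epsilon\ge0$, let $u_{\epsilon,\rho}(q)$ be the unique minimizer of

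$$E_{\epsilon,\rho}(v):=T_\epsilon(v)+\tfrac12\|v-q\|_2^2+\tfrac\rho2\|v-Pv\|_2^2 .$$

The function $u=u_{\epsilon,\rho}(q)$ is characterized by

$$q-u-\lambda\in\partial T_\epsilon(u),\qquad\text{where }\ \lambda=\lambda_{\epsilon,\rho}(q):=\rho(u-Pu). \tag{3.2}$$

For the iterates, define

$$\lambda_k:=\rho_k(u_k-Pu_k),\qquad q_k:=u_k-\nabla f(u_k)+\lambda_k+\lambda_k^a-\lambda_k^b .$$

Then (3.1) gives

$$u_k=u_{\epsilon_k,\rho_k}(q_k),\qquad\lambda_k=\lambda_{\epsilon_k,\rho_k}(q_k). \tag{3.3}$$

Since $0\le{\max}_\rho(s)-s_+\le\frac1{8\rho}$, we have almost everywhere

$$|\lambda_k^a-(\lambda_k)_-|,\quad|\lambda_k^b-(\lambda_k)_+|,\quad|q_k-u_k+\nabla f(u_k)|\ \le\ \frac1{8\rho_k}. \tag{3.4}$$

### 3.1 A-priori bounds

The first lemma is the complete accretivity of $\partial T_\epsilon$ in the sense of [5].

**Lemma 3.2.** Let $\epsilon\ge0$, $\pi\in\partial T_\epsilon(u)$ and $\pi'\in\partial T_\epsilon(w)$. Let $\phi:\mathbb R\to\mathbb R$ be nondecreasing and Lipschitz with $\phi(0)=0$. Then

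$$\int(\pi-\pi')\,\phi(u-w)\ge0 .$$

If $\epsilon=0$, $w\in X$, and $\phi$ is bounded, this also holds for integrable subgradients $\pi'$ in the sense of (2.3).

*Proof.* After scaling, $\phi$ is $1$-Lipschitz. We claim that

$$T_\epsilon(u-\phi(u-w))+T_\epsilon(w+\phi(u-w))\le T_\epsilon(u)+T_\epsilon(w)\qquad\forall u,w\in L^2. \tag{3.5}$$

For Sobolev functions, the gradients on the left are $(1-\theta)\nabla u+\theta\nabla w$ and $\theta\nabla u+(1-\theta)\nabla w$, with a function $0\le\theta\le1$. So (3.5) follows from convexity of the integrand. For $\epsilon=0$ it extends to $BV$ by Proposition 2.1. Now bound the two terms on the left from below by the subgradient inequalities. ∎

With $\phi(s)=s_+$, inequality (3.5) becomes

$$|u\wedge w|_{BV}+|u\vee w|_{BV}\le|u|_{BV}+|w|_{BV}. \tag{3.6}$$

The next estimate is uniform in both parameters. It allows us to replace $q_k$ by its limit, and this is how we handle the non-convexity of $f$.

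**Lemma 3.3.** For $\epsilon\ge0$ and $\rho>0$, the maps $u_{\epsilon,\rho}(\cdot)$ and $\lambda_{\epsilon,\rho}(\cdot)$ preserve order and are $1$-Lipschitz with respect to $\|\cdot\|_1$.

*Proof.* Let $(u,\lambda)$ and $(u',\lambda')$ belong to $q$ and $q'$. Apply Lemma 3.2 to (3.2) with $\phi(s)=\min(ms_+,1)$ and let $m\to\infty$. This gives

$$\int_{\{u>u'\}}(u-u'+\lambda-\lambda')\le\int(q-q')_+ .$$

The difference $\lambda-\lambda'$ is nonnegative on $\{u>u'\}$ and nonpositive elsewhere. Hence the left side equals $\int(u-u')_++\int(\lambda-\lambda')_+$. Both claims follow from this inequality and the one with $q,q'$ exchanged. ∎

We now estimate the effect of the smoothing. Put $N:=M+1$.

**Lemma 3.4.** Let $0<\epsilon\le1\le\rho$ and $\delta:=\sqrt{\epsilon/\rho}\le\delta_0$. For $w\in X$ with $\|w\|_\infty\le N$,

$$T_\epsilon(w_\delta)+\tfrac\rho2\|w_\delta-Pw_\delta\|_2^2\le|w|_{BV}+\tfrac\rho2\|w-Pw\|_2^2+C(1+|w|_{BV})\sqrt{\epsilon\rho},$$

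where $C$ depends only on $\Omega$ and $M$.

*Proof.* We have

$$T_\epsilon(w_\delta)\le\sqrt\epsilon\,|\Omega|+(1+\epsilon\|\nabla w_\delta\|_\infty)\|\nabla w_\delta\|_1 .$$

Since $|w|,|w_\delta|\le N$, the two penalty terms differ by at most $2N\rho\|w_\delta-w\|_1$. Apply Lemma 2.2, and use $\epsilon/\delta=\rho\delta=\sqrt{\epsilon\rho}\ge\max(\sqrt\epsilon,\delta)$. ∎

**Proposition 3.5.** Let $q\in L^2$, and let $\epsilon,\rho$ be as in Lemma 3.4. Then

$$\rho\|u_{\epsilon,\rho}(q)-u_{0,\rho}(q)\|_2^2+\|\lambda_{\epsilon,\rho}(q)-\lambda_{0,\rho}(q)\|_2^2\le C\Big(\sqrt{\epsilon\rho^3}+\|(|q|-\rho)_+\|_2\Big),$$

where $C$ depends only on $\Omega$, $M$, $|w^0|_{BV}$ and $\|q\|_2$.

*Proof.* Let $(u,\lambda)$ belong to the parameters $(0,\rho)$, and $(u',\lambda')$ to $(\epsilon,\rho)$. Put $\omega:=\|(|q|-\rho)_+\|_2$.

*Lower bound.* By (2.1),

$$\rho^{-1}\lambda(\lambda'-\lambda)=\lambda(u'-u)-\lambda(Pu'-Pu)\ge\lambda(u'-u).$$

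Expanding the two quadratic terms of $E_{0,\rho}(u')$ and using (3.2), we find

$$\tfrac12\|u'-u\|_2^2+\tfrac1{2\rho}\|\lambda'-\lambda\|_2^2\le E_{0,\rho}(u')-E_{0,\rho}(u)\le E_{\epsilon,\rho}(u')-E_{0,\rho}(u). \tag{3.7}$$

*Truncation.* Let $w:=(u\vee(-N))\wedge N$ and $\tau:=u-w$. Since $0\in\partial T_0(0)$, Lemma 3.2 gives $\int(q-u-\lambda)\tau\ge0$. Moreover, $u\tau\ge0$ and $\lambda\tau\ge\rho(|\tau|+1)|\tau|$. Hence

$$\rho\|\tau\|_2^2\le\int(|q|-\rho)|\tau|,\qquad\text{so that}\quad\|\tau\|_2\le\omega/\rho .$$

We also have $|w-Pw|\le|u-Pu|$ and $|w|_{BV}\le|u|_{BV}\le E_{0,\rho}(w^0)\le C$.

*Upper bound.* Let $\delta=\sqrt{\epsilon/\rho}$. Lemma 2.2 gives $\|w_\delta-w\|_1\le C\delta$ and $\|w_\delta-w\|_2\le C\sqrt\delta$. By convexity,

$$\begin{aligned}\tfrac12\|w_\delta-q\|_2^2-\tfrac12\|u-q\|_2^2&\le\int(N+|q|)\big(|\tau|+|w_\delta-w|\big)\\&\le C\omega/\rho+(N+\rho)\|w_\delta-w\|_1+\omega\|w_\delta-w\|_2\\&\le C(\omega/\rho+\rho\delta).\end{aligned}$$

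In the last step we used $\omega\sqrt\delta\le\omega^2/\rho+\rho\delta$ and $\omega\le\|q\|_2$. Together with Lemma 3.4, this yields

$$E_{\epsilon,\rho}(u')\le E_{\epsilon,\rho}(w_\delta)\le E_{0,\rho}(u)+C\big(\sqrt{\epsilon\rho}+\omega/\rho\big).$$

Insert this into (3.7) and multiply by $2\rho$. ∎

### 3.2 Preliminary convergence results

Weak limits of approximate multipliers can be identified without any coupling of the parameters.

**Lemma 3.6.** Let $0\le\epsilon_k\to0$ and $\rho_k\to\infty$, and let $q_k\to q$ be any convergent sequence in $L^2$. Define $u_k,\lambda_k$ by (3.3). If $u_k\to u$ in $L^2$ and $\lambda_k\rightharpoonup\lambda$ in $L^1$, then $\lambda$ is a multiplier for $(u,q-u)$.

*Proof.* Since $\|u_k-Pu_k\|_1=\|\lambda_k\|_1/\rho_k\to0$, we have $u\in U_{ad}$. Let $v\in C^\infty(\bar\Omega)$ and $w\in U_{ad}$. From (3.2) and $\lambda_k(u_k-w)\ge0$ we get

$$T_{\epsilon_k}(v)\ge|u_k|_{BV}+\int(q_k-u_k)(v-u_k)-\int\lambda_k(v-w).$$

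In the limit,

$$|v|_{BV}\ge|u|_{BV}+\int(q-u)(v-u)-\int\lambda(v-w).$$

In particular $u\in X$. The inequality extends to all $v\in X$ by Lemma 2.2 and dominated convergence. The choices $w=u$ and $v=u$ give the two conditions in (2.5). ∎

Next we treat the penalty method without smoothing. Let $\Gamma$ be the set of convex functions $\gamma:\mathbb R\to[0,\infty)$ with $\gamma(0)=0$.

**Theorem 3.7.** Let $q\in L^2$ and $u=S(q)$. Then $u_{0,\rho}(q)\to u$ in $L^2$ as $\rho\to\infty$.

Suppose that $(u,q-u)$ has a multiplier. Then there is exactly one multiplier $\Lambda(q)$ such that

$$\int\gamma(\Lambda(q))\le\int\gamma(\lambda)\qquad\text{for all multipliers }\lambda\text{ and all }\gamma\in\Gamma. \tag{3.8}$$

If $1\le p<\infty$ and some multiplier lies in $L^p$, then $\lambda_{0,\rho}(q)\to\Lambda(q)$ strongly in $L^p$.

*Proof.* Write $u_\rho:=u_{0,\rho}(q)$ and $\lambda_\rho:=\lambda_{0,\rho}(q)$. We have $E_{0,\rho}(u_\rho)\le|u|_{BV}+\frac12\|u-q\|_2^2$. Lemma 2.3, lower semicontinuity, and uniqueness of $S(q)$ imply $u_\rho\to u$.

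Let $\lambda$ be any multiplier. We show that

$$\int\gamma(\lambda_\rho)\le\int\gamma(\lambda)\qquad\forall\gamma\in\Gamma,\ \rho>0. \tag{3.9}$$

Assume first that $\phi:=\gamma'$ is bounded and Lipschitz. Lemma 3.2, applied to $q-u_\rho-\lambda_\rho$ and $q-u-\lambda$, gives

$$\int(\lambda_\rho-\lambda)\,\phi(\rho(u_\rho-u))\le0 .$$

Here $\rho(u_\rho-u)=\lambda_\rho+\rho(Pu_\rho-u)$. By (2.1) and (2.6), $(\lambda_\rho-\lambda)(Pu_\rho-u)\ge0$ almost everywhere. Since $\phi$ is nondecreasing, we obtain pointwise

$$\gamma(\lambda_\rho)-\gamma(\lambda)\le(\lambda_\rho-\lambda)\phi(\lambda_\rho)\le(\lambda_\rho-\lambda)\phi(\rho(u_\rho-u)).$$

This proves (3.9) for such $\gamma$. Let $\gamma_0(s):=\sqrt{1+s^2}-1$. A general $\gamma\in\Gamma$ is the increasing limit of its infimal convolutions with $m\gamma_0$, $m\in\mathbb N$. These belong to $\Gamma$ and have bounded Lipschitz derivatives. So (3.9) follows by monotone convergence.

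Taking $\gamma(s)=(|s|-t)_+$, $t\ge0$, shows that $(\lambda_\rho)$ is uniformly integrable, and hence weakly relatively compact in $L^1$. By Lemma 3.6, each weak limit point as $\rho\to\infty$ is a multiplier. It satisfies (3.8) by (3.9) and weak lower semicontinuity. The multipliers form a convex set and $\gamma_0$ is strictly convex, so only one multiplier satisfies (3.8). Call it $\Lambda$. Then $\lambda_\rho\rightharpoonup\Lambda$ in $L^1$.

Using (3.9) with $\lambda=\Lambda$, we get

$$0\le\int\Big(\gamma_0(\lambda_\rho)-\gamma_0(\Lambda)-\gamma_0'(\Lambda)(\lambda_\rho-\Lambda)\Big)\le-\int\gamma_0'(\Lambda)(\lambda_\rho-\Lambda)\to0 .$$

By strict convexity, $\lambda_\rho\to\Lambda$ in measure. If some multiplier lies in $L^p$, then (3.8) and (3.9) give $\|\lambda_\rho\|_p\le\|\Lambda\|_p<\infty$. Together with convergence in measure, this implies strong convergence in $L^p$. ∎

We call $\Lambda(q)$ the *minimal multiplier*. Among all multipliers, it has the least $L^r$-norm for every $r\in[1,\infty]$.

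### 3.3 Convergence of iterates

We first record conditions under which limit points exist.

**Lemma 3.8.** The iterates are relatively compact in $L^2$ in each of the following cases.

1. $\sup_k\epsilon_k\rho_k<\infty$ and $\|\nabla f(u_k)\|_2\le C(1+\|u_k\|_2)$.
2. $f$ is bounded from below and $\sup_k j_{\epsilon_k,\rho_k}(u_k)<\infty$.

*Proof.* Put $d_k:=\|u_k-Pu_k\|_2$. By Lemma 2.3 it suffices to bound $|u_k|_{BV}+\rho_kd_k^2$. In case 2 this follows from $M_\rho(s)\ge\frac12s_+^2$.

In case 1, relations (3.2) and (3.3) show that $u_k$ minimizes

$$v\mapsto T_{\epsilon_k}(v)+\tfrac{\rho_k}2\|v-Pv\|_2^2-\int(q_k-u_k)v .$$

By (3.4), $\|q_k-u_k\|_2\le C(1+d_k)$. Comparison with the mollification of $w^0$ from Lemma 3.4 gives $|u_k|_{BV}+\frac{\rho_k}2d_k^2\le C(1+d_k^2)$ for large $k$. Since $\rho_k\to\infty$, the claim follows. ∎

The following theorem needs no condition on the bounds beyond (A2).

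**Theorem 3.9.** Let the iterates of Algorithm 3.1 converge to $u^*$ in $L^2$, and put $q:=u^*-\nabla f(u^*)$.

1. If $\lambda_k^a\rightharpoonup\lambda^a$ and $\lambda_k^b\rightharpoonup\lambda^b$ in $L^1$, then $(u^*,\lambda^a,\lambda^b)$ satisfies (2.4).
2. If $\epsilon_k\rho_k\to0$, then $u^*$ is stationary for (1.1).
3. If $\epsilon_k\rho_k^3\to0$ and (2.4) holds at $u^*$ with some integrable multipliers, then $\lambda_k^a\to\Lambda(q)_-$ and $\lambda_k^b\to\Lambda(q)_+$ strongly in $L^1$.

*Proof.* By (A1) and (3.4), $q_k\to q$ in $L^2$.

1\. By (3.4), $\lambda_k\rightharpoonup\lambda^b-\lambda^a$, and this limit is a multiplier by Lemma 3.6. Clearly $\lambda^a,\lambda^b\ge0$. Along a subsequence, $u_k\to u^*$ almost everywhere, so $\lambda_k^a\to0$ almost everywhere on $\{u^*>u_a\}$. By Egorov's theorem, $\lambda^a=0$ on this set. The same argument applies to $\lambda^b$.

2\. By (3.3) and Lemma 3.3,

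$$\|u_k-S(q)\|_1\le\|q_k-q\|_1+\|u_{\epsilon_k,\rho_k}(q)-u_{0,\rho_k}(q)\|_1+\|u_{0,\rho_k}(q)-S(q)\|_1 .$$

The right side tends to zero by Proposition 3.5 and Theorem 3.7. Thus $u^*=S(q)$, and (2.2) applies.

3\. In the same way,

$$\|\lambda_k-\Lambda(q)\|_1\le\|q_k-q\|_1+\|\lambda_{\epsilon_k,\rho_k}(q)-\lambda_{0,\rho_k}(q)\|_1+\|\lambda_{0,\rho_k}(q)-\Lambda(q)\|_1\to0 .$$

The claim follows from (3.4). ∎

## 4 Optimality conditions by regularization

We can now prove the main result.

**Theorem 4.1.** Assume (A2) and let $1\le p\le2$. The following statements are equivalent. In (2)–(4), $f$ ranges over all functionals satisfying (A1).

1. Condition $(Q_p)$ holds.
2. For every $f$, every local solution of (1.1) satisfies (2.4) with some $\lambda^a,\lambda^b\in L^p$.
3. For every $f$ and every $L^2$-convergent sequence of iterates with $\sup_k\epsilon_k\rho_k^3<\infty$, the sequences $(\lambda_k^a)$ and $(\lambda_k^b)$ are weakly relatively compact in $L^p$. For $p>1$, this means that they are bounded in $L^p$.
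4. For every $f$ and every $L^2$-convergent sequence of iterates with $\epsilon_k\rho_k^3\to0$, the sequences $(\lambda_k^a)$ and $(\lambda_k^b)$ converge strongly in $L^p$.

If these statements hold, then (2) extends to all stationary points, and all weak limit points in (3) satisfy (2.4). The limits in (4) are the negative and positive parts of the minimal multiplier.

*Proof.* **(1) ⇒ (2).** Let $u$ be stationary for $g\in L^2$. Take $H$ from $(Q_p)$ with $G=|g|$. For $v\in X$ and the corresponding $w$,

$$|u|_{BV}-\int gu\le|w|_{BV}-\int gw\le|v|_{BV}-\int gv+\int H|v-Pv| .$$

Consider the weighted space $Y:=L^1(\Omega,(1+H)\,dx)$, which contains $L^\infty$. Define $\Phi(v):=|v|_{BV}-\int gv$ on $X$ and $\Phi:=\infty$ on $Y\setminus X$. Define $\Psi(v):=\int H|v-Pv|$ on $Y$. Both functionals are convex, $\Psi$ is continuous, and $u$ minimizes $\Phi+\Psi$.

The Moreau–Rockafellar sum rule gives $\lambda\in\partial\Psi(u)$ with $-\lambda\in\partial\Phi(u)$. As an element of $Y^*$, $\lambda$ is a function bounded by a multiple of $1+H$. The inclusion $-\lambda\in\partial\Phi(u)$ is the first condition in (2.5). The inclusion $\lambda\in\partial\Psi(u)$ gives

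$$\int\lambda(v-u)\le\Psi(v)\le\int H|v-u|\qquad\forall v\in Y .$$

Since $\Psi$ vanishes on $U_{ad}$, this yields the second condition in (2.5). It also yields

$$|\lambda|\le H\quad\text{a.e.} \tag{4.1}$$

Thus every stationary point has a multiplier in $L^p$.

For the next two steps, we apply (2) to $f=\frac12\|\cdot-q\|_2^2$. By Theorem 3.7, it implies

$$\lambda_{0,\rho}(q)\to\Lambda(q)\ \text{ in }L^p\qquad\text{for every }q\in L^2. \tag{4.2}$$

By Lemma 3.3, the map $\Lambda$ then preserves order.

**(2) ⇒ (1).** Given $G$, put

$$H:=|\Lambda(G+M)|+|\Lambda(-G-M)|\in L^p .$$

Let $v\in X$, and let $w$ minimize $|w|_{BV}+\int G|w-v|$ over $U_{ad}$. A minimizer exists by Lemma 2.3. The second term is continuous on $L^2$. By the sum rule, $w$ is therefore stationary for some $g$ with

$$|g|\le G,\qquad\int g(v-w)=\int G|w-v| .$$

By (2.2), $\lambda:=\Lambda(w+g)$ is a multiplier for $(w,g)$. Since $|w+g|\le G+M$, order preservation gives $|\lambda|\le H$. By (2.6),

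$$\lambda(v-w)=\lambda(v-Pv)+\lambda(Pv-w)\le H|v-Pv| .$$

Consequently,

$$|v|_{BV}\ge|w|_{BV}+\int(g-\lambda)(v-w)\ge|w|_{BV}+\int G|w-v|-\int H|v-Pv| .$$

**(2) ⇒ (3) and (4).** Let $(u_k)$ converge in $L^2$, so that $q_k\to q$ in $L^2$ for some $q$. It suffices to prove the conclusions along a further subsequence of any given subsequence, with a fixed limit in case (4). We may therefore assume that $|q_k|\le\hat q$ for some $\hat q\in L^2$. By (3.3) and Lemma 3.3,

$$\lambda_{\epsilon_k,\rho_k}(-\hat q)\le\lambda_k\le\lambda_{\epsilon_k,\rho_k}(\hat q). \tag{4.3}$$

Suppose that $\epsilon_k\rho_k^3$ is bounded. By (4.2) and Proposition 3.5, each outer sequence in (4.3) is the sum of an $L^p$-convergent sequence and an $L^2$-bounded one. Hence $(\lambda_k)$ is bounded in $L^p$ and uniformly integrable. With (3.4), this gives (3).

Suppose that $\epsilon_k\rho_k^3\to0$. Then the outer sequences converge in $L^p$, so $(|\lambda_k|^p)$ is uniformly integrable. By Theorem 3.9, $\lambda_k\to\Lambda(q)$ in $L^1$. Vitali's theorem gives convergence in $L^p$, and (4) follows from (3.4).

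**(3) or (4) ⇒ (2).** Fix $q\in L^2$. Run Algorithm 3.1 with $f=\frac12\|\cdot-q\|_2^2$, $\rho_k=k$ and $\epsilon_k=k^{-4}$. By Lemma 3.8(1) and either hypothesis, there is a subsequence along which $u_k$ converges in $L^2$ and $\lambda_k^a,\lambda_k^b$ converge weakly in $L^p$. By Theorem 3.9, the limit of $u_k$ is $S(q)$, and it has a multiplier in $L^p$. Since $q$ is arbitrary, (2.2) transfers this to every stationary point for every $f$.

The final assertions follow from the steps above and Theorem 3.9. ∎

## 5 Examples

### 5.1 Bounds with integrable curvature

Let $0\le h\in L^1$. We call $w\in X$ an *$h$-subsolution* if

$$|w|_{BV}\le|v|_{BV}+\int h|v-w|$$

for all $v\in X$ with $v\le w$. We call it an *$h$-supersolution* if the inequality holds for all $v\in X$ with $v\ge w$. These are one-sided bounds for the mean curvature of the level sets.

If $w$ is Lipschitz on $\bar\Omega$, it suffices to test with Lipschitz functions $v$. Indeed, one replaces $v$ by $v_\delta-C\delta$ or $v_\delta+C\delta$, respectively, and lets $\delta\to0$ in Lemma 2.2.

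The next result uses the submodularity argument of [12].

**Proposition 5.1.** Let $u_a$ be an $h$-subsolution and $u_b$ an $h$-supersolution, with $h\in L^p$. Then $(Q_p)$ holds. The minimal multiplier $\lambda$ at a stationary point $u$ satisfies

$$\|\lambda\|_r\le\|\nabla f(u)\|_r+\|h\|_r\qquad\forall r\in[1,\infty].$$

*Proof.* For $v\in X$, inequality (3.6) gives

$$|v\vee u_a|_{BV}\le|v|_{BV}+|u_a|_{BV}-|v\wedge u_a|_{BV}\le|v|_{BV}+\int h(u_a-v)_+ .$$

In the same way, $|Pv|_{BV}\le|v\vee u_a|_{BV}+\int h(v-u_b)_+$. So $(Q_p)$ holds with $w=Pv$ and $H=G+h$. The estimate follows from (4.1) and (3.8). ∎

**Example 5.2.** Let $u_a,u_b\in BV$ take finitely many values. Then $(Q_1)$ holds.

To see this, we use the theorem of [3]: every set $A$ of finite perimeter in $\mathbb R^n$ minimizes $F\mapsto\operatorname{Per}(F;\mathbb R^n)+\int_Fh_A$ for some $h_A\in L^1(\mathbb R^n)$. If $F\subset A\subset\Omega$, the part of the perimeter on $\partial\Omega$ is no larger for $F$ than for $A$. Hence

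$$\operatorname{Per}(A;\Omega)\le\operatorname{Per}(F;\Omega)+\int_{A\setminus F}|h_A|. \tag{5.1}$$

Let $h$ be the maximum of $|h_A|$ over the finitely many superlevel sets $A$ of $u_a$ and $-u_b$. By the coarea formula, Proposition 5.1 applies.

Suppose in addition that each $\partial A\cap\Omega$ is a compact $C^2$ hypersurface, which is automatic for $n=1$. Extend the outer normal of $A$ to $z\in C_c^1(\Omega)^n$ with $|z|\le1$. Then (5.1) holds with $h_A=\operatorname{div}z$, and we obtain $(Q_2)$.

The curvature condition is not necessary, as the next example shows.

**Example 5.3.** Let $\Omega=(0,1)$. Let $A$ be a measurable set such that both $A$ and its complement have positive measure in every subinterval. Take $u_a=\chi_A\notin BV$ and $u_b=2$. Then $(Q_2)$ holds.

Given $G$, split $\Omega$ into finitely many intervals $I_j$ with $\int_{I_j}G\le1$. For $v\in X$, put $w:=(v\vee1)\wedge2$ and $\phi:=(1-v)_+$. Then $|w-v|=\phi+(v-2)_+$, and the coarea formula gives $|w|_{BV}+|\phi|_{BV}\le|v|_{BV}$. Moreover,

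$$\int_{I_j}G\phi\le\|\phi\|_{L^\infty(I_j)}\le|\phi|_{BV(I_j)}+\frac1{|A\cap I_j|}\int_{A\cap I_j}\phi .$$

We have $\phi\le|v-Pv|$ on $A$, and $(v-2)_+\le|v-Pv|$ on $\Omega$. So we may take $H=G+\max_j|A\cap I_j|^{-1}$.

### 5.2 Smooth bounds

Now let $u_a,u_b\in C^2(\bar\Omega)$, and let $\nu$ be the outer normal of $\Omega$. We consider the boundary condition

$$\partial_\nu u_a\le0\le\partial_\nu u_b\quad\text{a.e. on }\partial\Omega. \tag{5.2}$$

Put $\kappa:=|\nabla^2u_a|/|\nabla u_a|+|\nabla^2u_b|/|\nabla u_b|$, where a quotient is set to zero if its denominator vanishes.

**Proposition 5.4.** If (5.2) holds and $\kappa\in L^p$, then $(Q_p)$ holds. If moreover $\kappa\in L^2$, then for all choices of the parameters in Algorithm 3.1,

$$\|\lambda_k^a\|_2,\ \|\lambda_k^b\|_2\le\|\nabla f(u_k)\|_2+C .$$

*Proof.* We have $0\le\psi_\epsilon''(t)\le(|t|^{-1}+2\epsilon)I$, and $\nabla^2u_a=0$ almost everywhere on $\{\nabla u_a=0\}$. Hence $|\operatorname{div}\psi_\epsilon'(\nabla u_a)|\le h:=C(1+\kappa)$ for $0<\epsilon\le1$. Integration by parts and (5.2) give

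$$\int\psi_\epsilon'(\nabla u_a)\cdot\nabla\phi\le\int h\phi\qquad\text{for }0\le\phi\in H^1 .$$

By convexity, $T_\epsilon(u_a)\le T_\epsilon(u_a-\phi)+\int h\phi$. Letting $\epsilon\to0$ shows that $u_a$ is an $h$-subsolution. Likewise, $u_b$ is an $h$-supersolution, and Proposition 5.1 applies.

Now test (3.1) with $\phi=\rho_k(u_a-u_k)_+=(\lambda_k)_-$. Monotonicity of $\psi'_{\epsilon_k}$ gives

$$\|\phi\|_2^2+\int(q_k-u_k)\phi=\int\psi'_{\epsilon_k}(\nabla u_k)\cdot\nabla\phi\le\int\psi'_{\epsilon_k}(\nabla u_a)\cdot\nabla\phi\le\int h\phi .$$

With (3.4), this bounds $\lambda_k^a$. The argument for $\lambda_k^b$ is symmetric. ∎

Constant bounds have $\kappa=0$. Thus Proposition 5.4, together with Theorems 3.9(1) and 4.1, contains [14, Theorems 3.16 and 4.3] with no coupling of the parameters.

For Morse functions, the sufficient condition of Proposition 5.4 is also necessary. The proof uses barriers that force contact with the bound.

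**Lemma 5.5.** Assume $(Q_p)$. Let $w\ge u_a$ be an $h$-supersolution with constant $h$, and let $w=u_a$ in $\Omega\cap B$ for an open ball $B$. Then there is $\pi\in L^p$ such that

$$\int\big(|\nabla(u_a+\phi)|-|\nabla u_a|\big)\ge\int\pi\phi \tag{5.3}$$

for all Lipschitz functions $\phi$ with compact support in $B$.

*Proof.* Let $u$ minimize $|u|_{BV}+(h+1)\int u$ over $U_{ad}$. The function $u\wedge w$ is feasible. By minimality and (3.6),

$$(h+1)\int(u-w)_+\le|u\wedge w|_{BV}-|u|_{BV}\le|w|_{BV}-|u\vee w|_{BV}\le h\int(u-w)_+ .$$

Hence $u\le w$, and so $u=u_a$ in $\Omega\cap B$. By Theorem 4.1, there is $\pi\in L^p$ with $\pi\in\partial|\cdot|_{BV}(u)$. Take $v=u+\phi$ in (2.3). ∎

**Theorem 5.6.** Let $\partial\Omega$ be of class $C^1$, and let $u_a,u_b\in C^2(\bar\Omega)$ not both be constant. Suppose that each non-constant bound has only nondegenerate critical points, none of them on $\partial\Omega$. Then, for $1\le p\le2$, condition $(Q_p)$ holds if and only if $p<n$ and (5.2) is satisfied.

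*Proof.* Near a nondegenerate critical point $x_0$, the norm of the gradient is comparable to $|x-x_0|$. Thus $\kappa\in L^p$ for $p<n$, and sufficiency follows from Proposition 5.4.

Conversely, assume $(Q_p)$. By the symmetry $u\mapsto-u$, it suffices to treat a non-constant lower bound.

*Step 1: the boundary condition.* Suppose that $\partial_\nu u_a(x_0)>0$ at some $x_0\in\partial\Omega$. We may assume $x_0=0$ and $u_a(0)=0$. For $r>0$, put

$$\varphi(x):=u_a(x)+r\,(|x|/r-1)_+^3 .$$

Since $u_a$ is Lipschitz, $\{\varphi\le0\}\cap\bar\Omega\subset B_{Rr}(0)$ with $R$ independent of $r$. As $r\to0$, the functions $\varphi(ry)/r$ converge in $C^1(\bar B_R)$ to $\nabla u_a(0)\cdot y+(|y|-1)_+^3$. This limit is convex and takes negative values, so it has no critical point at level zero. In addition, $x\cdot\nu(x)/|x|\to0$ as $x\to0$ on $\partial\Omega$.

Therefore, for small $r$, we have $\nabla\varphi\ne0$ on $\{\varphi=0\}\cap\bar\Omega$ and $\partial_\nu\varphi>0$ on $\{\varphi=0\}\cap\partial\Omega$. Fix such an $r$. By compactness, both properties persist on $\{|\varphi|\le3\sigma\}$ for some $\sigma>0$.

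Let $\theta$ be the continuous function that equals $\max(s,-\sigma)$ for $s\le\sigma$, is affine on $[\sigma,2\sigma]$, and equals $M+2\sigma$ for $s\ge2\sigma$. Then $w:=\theta(\varphi)\ge u_a$, with equality near $0$. Choose $\zeta\in C_c^1(-3\sigma,3\sigma)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[-2\sigma,2\sigma]$. The field $z:=\zeta(\varphi)\nabla\varphi/|\nabla\varphi|$ is of class $C^1$ on $\bar\Omega$ and satisfies

$$|z|\le1,\qquad z\cdot\nabla w=|\nabla w|,\qquad z\cdot\nu\ge0 .$$

For Lipschitz $v\ge w$, it follows that

$$|v|_{BV}-|w|_{BV}\ge\int z\cdot\nabla(v-w)\ge-\|\operatorname{div}z\|_\infty\int(v-w).$$

So Lemma 5.5 applies in a small ball $B$ around $0$ in which $\nabla u_a\ne0$. Put $z_a:=\nabla u_a/|\nabla u_a|$. Replacing $\phi$ by $t\phi$ in (5.3) and letting $t\to0$ from both sides gives $\int z_a\cdot\nabla\phi=\int\pi\phi$. Equivalently,

$$\int_{\partial\Omega}(z_a\cdot\nu)\,\phi\,d\mathcal H^{n-1}=\int(\pi+\operatorname{div}z_a)\phi .$$

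Replace $\phi$ by $\phi\,(1-i\operatorname{dist}(\cdot,\partial\Omega))_+$ and let $i\to\infty$. The left side does not change, and the right side tends to zero. Hence $z_a\cdot\nu=0$ on $B\cap\partial\Omega$, a contradiction.

*Step 2: the exponent.* Let $m:=\max_{\bar\Omega}u_a$. By Step 1, a maximizer on $\partial\Omega$ would be a critical point. So all maximizers are interior and nondegenerate. For small $\sigma>0$, the set $\{u_a\ge m-2\sigma\}$ is compact in $\Omega$, and $\nabla^2u_a$ is negative definite on it.

Let $w:=u_a\vee(m-\sigma)$. Choose $\zeta\in C^1(\mathbb R;[0,1])$ with $\zeta=0$ below $m-2\sigma$ and $\zeta=1$ above $m-\sigma$. The compactly supported fields

$$z_\epsilon:=\zeta(u_a)\frac{\nabla u_a}{\sqrt{\epsilon+|\nabla u_a|^2}}$$

satisfy $\operatorname{div}z_\epsilon\le h:=\|\zeta'\|_\infty\|\nabla u_a\|_\infty$, because the term containing $\nabla^2u_a$ is nonpositive. For Lipschitz $v\ge w$, we get

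$$|v|_{BV}\ge\int z_\epsilon\cdot\nabla w-h\int(v-w).$$

Letting $\epsilon\to0$ shows that $w$ is an $h$-supersolution.

Apply Lemma 5.5 in a small ball $B$ around a maximizer. For small $r$, the set $D_r:=B\cap\{u_a>m-r^2\}$ lies between two balls around that point with radii comparable to $r$. Take $\phi=-(u_a-m+r^2)_+\chi_B$ in (5.3). Then

$$c\,r^{n+1}\le\int_{D_r}|\nabla u_a|\le r^2\int_{D_r}|\pi|\le C\,r^{2+n-n/p}\|\pi\|_{L^p(D_r)} .$$

The last norm tends to zero as $r\to0$. Thus $r^{n/p-1}\to0$, which means $p<n$. ∎

Step 2 uses only that the extreme value is attained exclusively at nondegenerate interior points. It therefore applies to the upper bound $8\sin(\pi x_1)\sin(\pi x_2)$ on $(-1,1)^2$, which is tested numerically in [14, Section 5.4]. For this bound $(Q_2)$ fails, so for some objectives no multiplier in $L^2$ exists.

### 5.3 Sharpness of the parameter coupling

Let $\Omega=(-1,1)$, $f=0$, and

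$$u_a(x)=2\operatorname{sign}x-1,\qquad u_b(x)=2\operatorname{sign}x+1 .$$

Condition $(Q_2)$ holds by Example 5.2.

**Proposition 5.7.** For these data and any choice of parameters, the iterates of Algorithm 3.1 are relatively compact in $L^2$. If $(\lambda_k^a,\lambda_k^b)$ is bounded in $L^2$, then $\sup_k\epsilon_k\rho_k^3<\infty$. If it converges strongly in $L^2$, then $\epsilon_k\rho_k^3\to0$.

*Proof.* We omit the index $k$. Equation (3.1) reads

$$(\psi_\epsilon'(u'))'=\lambda^b-\lambda^a,\qquad u'(\pm1)=0,$$

and $u$ is of class $C^2$ on $[-1,0]$ and on $[0,1]$. The problem is invariant under $u(x)\mapsto-u(-x)$.

We have $\lambda^a=0$ on $\{u>2\}$. Testing with $(u-2)_+$ therefore shows that this function is constant and that $\int\lambda^b(u-2)_+=0$. A positive constant would give $\lambda^b>0$ on $(-1,0)$. Hence $u\le2$, and $|u|\le2$ by symmetry. It follows that $\lambda^b=0$ on $(0,1)$ and $\lambda^a=0$ on $(-1,0)$. The equation now gives $u'\ge0$. Uniformly bounded monotone functions form a relatively compact set in $L^2$.

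By symmetry we may assume $u(0)\le0$. Put

$$W(s):=\rho^{-1}\big(M_\rho(\rho(1-s))+M_\rho(\rho(s-3))\big).$$

On $(0,1)$, the equation has the first integral

$$\epsilon(u')^2-\frac\epsilon{\sqrt{\epsilon+(u')^2}}-W(u)=-\sqrt\epsilon-W(u(1)).$$

Hence $\epsilon(u')^2\le W(u)$. Let $y:=1-u$, so that $y(0)\ge1$. Wherever $y\ge\frac12$, we have

$$W(u)=\frac\rho2y^2+\frac1{24\rho^3}\le\rho y^2,\qquad\text{and thus}\quad|y'|\le\sqrt{\rho/\epsilon}\;y .$$

It follows that $y\ge\frac12$ on $[0,\ell]$, where $\ell:=(\log2)\sqrt{\epsilon/\rho}$. Therefore

$$\int_0^\ell(\lambda^a)^2\,dx\ge\frac{\rho^2\ell}4=\frac{\log2}4\sqrt{\epsilon\rho^3}.$$

If $u(0)>0$, the same estimate holds for $\lambda^b$ on $[-\ell,0]$. This proves the assertion on boundedness. Under strong convergence in $L^2$, the integrals tend to zero because $\ell_k\to0$. This proves the last assertion. ∎
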